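# Affine surface area and the evidence for changes in the mean of Gaussian random fields with unknown dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A change region in an image can pass for spatial dependence. We determine how much evidence for the change survives when the dependence is unknown. The data lie on a grid of side $n$ in dimension $d\ge2$. They consist of a fixed piecewise smooth mean and finitely dependent stationary Gaussian noise with positive spectral density. We consider p-values that are valid for all stationary Gaussian fields of range at most $M$, where $n^{1/(d+1)}(\log n)^4\le M=o(n)$. The best attainable value of $-\log p$ is $(\mathcal E+o_P(1))\,n^{d^2/(d+1)}$, where $\mathcal E$ is an explicit multiple of an affine surface area of the jump set. A single test built from block means attains it for all these alternatives. If validity is required for every stationary Gaussian field, the order $n^{d^2/(d+1)}$ is attainable exactly when the jump set has non-zero Gauss curvature somewhere. In the plane, a disc then gives order $n^{4/3}$ and an axis-parallel square at most $n\log n$.

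## 1. Introduction

In satellite and medical images, an area that differs from its surroundings may be a structural change or a fluctuation of correlated noise. We study this ambiguity in the model
$$X_i=\mu(i/n)+Y_i,\qquad i\in\{1,\dots,n\}^d,$$
where $(Y_i)$ is a centred stationary field and the hypothesis is that $\mu$ is constant.

Görz and Fried (2025), extending Schmidt (2024), test this hypothesis by the variability of block means. For dependent data, they either cut off rows and columns between subblocks or de-correlate the image with its own sample autocovariances. They observe that a change inflates the estimated dependence, so that whitening removes part of the change. We ask **how much evidence for a change region can survive, whatever test is used, and which property of the region decides it.** Following Bahadur (1971), we measure evidence by $-\log p$ under a fixed alternative. For Gaussian noise with known covariance, it has order $n^d$ and is governed by the volume of the region. We show that, once a sufficiently long range of dependence must be allowed for, it is governed by the curvature of the boundary.

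For time series, Crainiceanu and Vogelsang (2007) study the power lost by estimating the dependence, and Berkes et al. (2006) discriminate between changes and long memory. For spatial data, Arias-Castro et al. (2011) obtain detection thresholds under independence, and Kirch et al. (2023) treat scan statistics for $M$-dependent fields. Wang and Zheng (2025) and Bonnerjee et al. (2026) study localization. Closest in spirit is the phase coherence of Blanchet et al. (2008) and Leclaire and Moisan (2015). They measure the sharpness of an image by a log p-value of its total variation under a stationary field with the same spectrum. We know of no earlier result on the optimal p-value in this spatial problem, or on its dependence on shape.

Several of our tools are known. Bounding evidence by a Kullback–Leibler divergence is classical (Bahadur, 1971). Our test compares a fixed density with an upper bound on the null likelihood, as in universal inference (Wasserman et al., 2020). Peña and Rodríguez (2002) use determinants of autocorrelation matrices as test statistics. The minimization in Section 4 is the one behind Lutwak's (1991) definition of affine surface area.

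Section 2 states the results. Section 3 constructs and analyses the test, and Section 4 proves the bound for all tests. Section 5 discusses particular regions and methods, and Section 6 summarizes. Technical proofs are collected in the appendix.

## 2. Data situation and main results

Throughout, $d\ge2$, and $\mathcal H$ denotes $(d-1)$-dimensional Hausdorff measure.

**Assumption 1.** On $[0,1]^d$ we have $\mu=\mu'+\sum_jH_j\mathbb 1_{\mathcal C_j}$, with $\mu'\in C^\infty(\mathbb R^d)$ and finitely many Borel sets $\mathcal C_j\subset[0,1]^d$. Outside the cube we put $\mu=0$. The union $\Gamma$ of the boundaries of the cube and of the $\mathcal C_j$ satisfies:

(a) its $\varepsilon$-neighbourhood has volume $O(\varepsilon)$ as $\varepsilon\to0$;

(b) $\mathcal H$-almost every point of $\Gamma$ is *regular*, meaning that $\Gamma$ is a $C^\infty$ hypersurface near it.

In the plane, this covers regions bounded by finitely many smooth arcs that meet only at their endpoints.

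**Assumption 2.** The noise is a centred stationary Gaussian field that is $M_0$-dependent for a fixed $M_0$. Its spectral density $f(\omega)=\sum_h\operatorname{Cov}(Y_0,Y_h)e^{-\mathrm i\omega\cdot h}$ is positive everywhere. We write $\sigma^2=f(0)$.

The statistician does not know the noise law and tests, for a given $M=M_n\in[1,\infty]$,
$$\mathbb H_0(M):\ X\text{ is the restriction of a stationary Gaussian field on }\mathbb Z^d\text{ with zero covariance at lags }|h|_\infty>M .$$
The constant mean is arbitrary. A p-value is *valid* if $Q(p\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$ and all laws $Q$ in $\mathbb H_0(M)$.

At a regular point, let $\nu$ be a unit normal, $\kappa$ the Gauss curvature and $[\mu]$ the jump of $\mu$, all defined up to sign. The set $\Gamma^+$ of regular points with $\kappa\ne0$ lies in the open cube. With $\beta=d/(d+1)$, define
$$s(\theta)=\sum_{x\in\Gamma^+:\ \nu(x)=\pm\theta}\frac{[\mu](x)^2}{|\kappa(x)|},\qquad \Omega(\mu)=\int_{\mathbb S^{d-1}}s(\theta)^\beta\,d\theta .$$
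By (a), $\mathcal H(\Gamma)<\infty$. By the area formula, $s$ is the density of the absolutely continuous part of the finite measure
$$S(A)=\int_\Gamma[\mu]^2\big(\mathbb 1_A(\nu)+\mathbb 1_A(-\nu)\big)\,d\mathcal H ,$$
because the normals at points with $\kappa=0$ form a null set. Hence $\Omega(\mu)$ is finite, and it is positive exactly when $\mu$ jumps at some point of $\Gamma^+$. For a centrally symmetric convex region, it is a multiple of Blaschke's affine surface area (Section 5). Finally, put
$$r=r_n=n^{1/(d+1)},\qquad a_n=(n/r)^d=n^{d-1}r=n^{d^2/(d+1)},$$
$$\mathcal E=c_d\,\sigma^{-2\beta}\,\Omega(\mu),\qquad c_d=\frac{\pi\,(2\pi)^{-2\beta}}{2d\sin(\pi\beta)} .$$
Section 3 defines a p-value $p_n^*$ that is valid for every $n$ and uses only the data and $M$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $r_n(\log n)^4\le M\le\infty$.*

*(a) Every sequence of valid p-values satisfies $-\log p_n\le(\mathcal E+o_P(1))\,a_n$.*

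*(b) If also $M=o(n)$, then $-a_n^{-1}\log p_n^*\to\mathcal E$ in probability.*

Thus, in the range of (b), our test at level $e^{-ca_n}$ has power tending to one if $0<c<\mathcal E$. If $c>\mathcal E$, every test of this level has power tending to zero. The order $a_n$ persists without any restriction on the covariance.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $M=\infty$. There are valid p-values and a constant $c>0$ with $P(-\log p_n\ge ca_n)\to1$ if and only if $\Omega(\mu)>0$. In that case $p_n^*$ has this property.*

The lower limit on $M$ in Theorem 1 is sharp up to the logarithmic factor.

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $M=O(r_n)$, and suppose that $\mu$ is not almost everywhere constant on the cube. Then $P(-\log p_n^*\ge ca_n\log n)\to1$ for some $c>0$.*

## 3. A determinant-based test

### 3.1. Notation

For a block length $l$, put $b=\lfloor n/l\rfloor$ and $B=b^d$. For $h\in\{1,\dots,b\}^d$, let $Z_h$ be $l^{d/2}$ times the mean of the observations in block $h$.

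For an array $u$ on $\{1,\dots,b\}^d$ and $L\le b$, the *patch* $u_{[t]}\in\mathbb R^{L^d}$ is the restriction of $u$ to $t+\{1,\dots,L\}^d$. There are $K=(b-L+1)^d$ positions $t$. Let $A_L(u)$ have the columns $K^{-1/2}(u_{[t]}-\bar u)$, where $\bar u$ is the average patch. Then
$$\hat\Sigma_L(u)=A_L(u)A_L(u)^\top$$
is the sample covariance matrix of the patches. Put
$$M'=\lceil M/l\rceil,\qquad J=\max\{1,\ K/(L+M')^d\},$$
so that $J=1$ if $M=\infty$.

Next, partition $\{1,\dots,b\}^d$ in a fixed way into boxes, called *tiles*, with sides between $\lfloor b^{1/4}\rfloor$ and $2\lfloor b^{1/4}\rfloor$. A tile $\tau$ contains $w_\tau$ values $Z_h$, with mean $\bar Z_\tau$ and variance $v_\tau=w_\tau^{-1}\sum_{h\in\tau}(Z_h-\bar Z_\tau)^2$. For $\delta>0$, define
$$V=\sum_\tau\Big[\frac{w_\tau}2\log\Big(1+\frac{v_\tau}\delta\Big)+\frac12\log w_\tau+\log\Big(2+\frac{w_\tau\bar Z_\tau^2}\delta\Big)\Big],$$
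$$T(l,L,\delta)=\frac J2\log\det\Big(I+\frac{\hat\Sigma_L(Z)}\delta\Big)-\frac{B-JL^d}2-V .$$
With the maximum taken over $l\le n$, $L\le b$ and $\delta\in\{1,1/2,\dots,1/n\}$, our p-value is
$$p_n^*=\min\{1,\ n^3e^{-\max T}\}.$$

### 3.2. Motivation

Heuristically, a curved edge adds a term of order $n^{-1}|\omega|^{-(d+1)}$ to the periodogram. This exceeds the noise level for $|\omega|\lesssim1/r$, that is, at about $a_n$ frequencies. A stationary field can reproduce this spectrum, but it is then noisy everywhere, whereas the edge leaves most tiles quiet.

The statistic measures this contrast. The determinant is the product of the residual variances in a Cholesky de-correlation of the block means, and $V$ records the local variances. For $L=1$, the matrix $\hat\Sigma_L(Z)$ is the scaled variance of the block means used by Görz and Fried.

### 3.3. Validity under the hypothesis

**Proposition 4.** *Under $\mathbb H_0(M)$ we have $\mathrm E\,e^{T(l,L,\delta)}\le1$. Consequently $p_n^*$ is valid.*

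*Proof.* Let $U=\delta^{-1/2}Z+W$, where $W$ is independent standard Gaussian white noise. Then $U$ has a Gaussian density $p$ with constant mean $c$ and covariance $\Sigma\succeq I$. All its patches have the same covariance $\Sigma_L$.

Patches whose positions agree modulo $L+M'$ in every coordinate are independent. Passing to a subvector does not increase $(U-c)^\top\Sigma^{-1}(U-c)$. It does not increase $\log\det\Sigma$ either, because Schur complements of $\Sigma$ are $\succeq I$. Hence
$$-2\log p(U)\ge B\log2\pi+\sum_t\big[\log\det\Sigma_L+(U_{[t]}-c)^\top\Sigma_L^{-1}(U_{[t]}-c)\big],$$
where $t$ runs through one residue class, or through a single position. We average over the classes, or over the positions if $J=1$, and integrate out $W$. This gives
$$\begin{aligned}\mathrm E[-2\log p(U)\mid Z]&\ge B\log2\pi+J\big[\log\det\Sigma_L+\operatorname{tr}\Sigma_L^{-1}(I+\hat\Sigma_L(Z)/\delta)\big]\\&\ge B\log2\pi+J\big[\log\det(I+\hat\Sigma_L(Z)/\delta)+L^d\big].\end{aligned}$$

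On a tile with $w$ entries $x_h$ and mean $\bar x$, consider
$$\frac1{\pi(1+w\bar x^2)}\cdot\frac{\Gamma(w/2)}{\pi^{w/2}}\Big(1+\sum_h(x_h-\bar x)^2\Big)^{-w/2},$$
where $\Gamma(\cdot)$ is the gamma function. In orthonormal coordinates, this is a product of Cauchy densities in dimensions $1$ and $w-1$. Let $q$ be the product of these densities over all tiles.

For $x=U$, the two expressions in parentheses have conditional means $2+w\bar Z_\tau^2/\delta$ and $w(1+v_\tau/\delta)$ given $Z$. Jensen's inequality and Stirling's bound $\Gamma(x)\ge\sqrt{2\pi}\,x^{x-1/2}e^{-x}$ yield
$$\mathrm E[-\log q(U)\mid Z]\le\tfrac B2\log(2\pi e)+V .$$
Therefore $T\le\mathrm E[\log(q/p)(U)\mid Z]$, and so $\mathrm Ee^T\le\mathrm E(q/p)(U)=1$. Validity follows from Markov's inequality and a union bound over at most $n^3$ triples. ∎

### 3.4. Behaviour under the alternative

Let Assumptions 1 and 2 hold, and let $\mu_n$ equal $\mu(i/n)$ on the cell $(i-1,i]/n$ of each grid point and zero elsewhere. By Assumption 1(a) and the smoothness of $\mu'$,
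$$\|\mu_n-\mu\|_2^2=O(1/n),\qquad\|\mu(\cdot+x)-\mu\|_2^2=O(|x|).\tag{1}$$

The Euclidean distance between the singular value vectors of two matrices is at most their Frobenius distance (Mirsky, 1960). The function $\log(1+x^2)$ is 1-Lipschitz. Hence matrices with at most $L^d$ rows satisfy
$$|\log\det(I+AA^\top)-\log\det(I+A'A'^\top)|\le L^{d/2}\|A-A'\|_F.\tag{2}$$
We also have
$$\|A_L(u)\|_F^2\le L^dK^{-1}\sum_hu_h^2.\tag{3}$$

Fix $\varepsilon,\delta>0$ and take $l=\lceil\varepsilon r\rceil$, so that $B\sim\varepsilon^{-d}a_n$. Write $Z=z+\tilde Y$ with $z=\mathrm EZ$. The next two lemmas deal with the noise and are proved in the appendix.

**Lemma 5.** $V\le\frac B2\log(1+\sigma^2/\delta)+o_P(B)$.

**Lemma 6.** *If $L/b\to0$, then*
$$\log\det\big(\delta I+\hat\Sigma_L(Z)\big)=\log\det\big((\sigma^2+\delta)I+\hat\Sigma_L(z)\big)+o_P(L^d).$$

To describe the signal, let $R\ge1$ be real and $b=\lfloor R\rfloor$. For a function $\psi$ and $h\in\mathbb Z^d$, let $\langle\psi\rangle_h$ be $R^{1/2}$ times the average of $\psi$ over the cell $(h-1,h]/R$. Put $y=\langle\mu\rangle$. For $R=n/l$, (1) gives
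$$\sum_{h\in\{1,\dots,b\}^d}\big(z_h-(l^{d+1}/n)^{1/2}y_h\big)^2=O(n^{d-1})=o(B).\tag{4}$$

**Lemma 7.** *(a) There is a function $F$, depending only on $\mu$, with $\liminf_{\lambda\downarrow0}\lambda^{-\beta}F(\lambda)\ge2c_d\Omega(\mu)$ and the following property. If $\lambda>0$, $L\to\infty$ and $L/R\to0$, then*
$$\liminf L^{-d}\log\det\big(I+\lambda\hat\Sigma_L(y)\big)\ge F(\lambda).$$

*(b) If $\Omega(\mu)>0$, there is $\eta\in(0,1/4)$ such that at least $\eta L^d$ singular values of $A_L(y)$ exceed $\eta$ whenever $1/\eta\le L\le\eta R$.*

*Proof. Step 1: removing low frequencies.* Fix an integer $k\ge2$ and let $y'$ be $y$ filtered with the transfer function
$$\phi_k(\omega)=1-\prod_{j=1}^d\Big(\frac{\sin(k\omega_j/2)}{k\sin(\omega_j/2)}\Big)^2\in[0,1].$$
The filter is a contraction from a patch of $y$ to the concentric patch of $y'$ with side $L-2k+2$, which we denote by $y'_{[t]}$. It therefore does not increase singular values.

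Since $\phi_k(0)=0$, we have $y'_h=O(R^{-1/2})$ except on $O(R^{d-1})$ cells near $\Gamma$, where $y_h'=O(R^{1/2})$. Thus $\sum y_h'^2=O(R^d)$ and $\sum|y_h'|=o(R^d)$. Let $A'$ have the uncentred columns $K^{-1/2}y'_{[t]}$. Then $\|A'\|_F^2=O(L^d)$, and centring changes $A'$ by $o(L^{d/2})$ in Frobenius norm. By (2) and Mirsky's inequality, it suffices to treat $A'$.

*Step 2: separating pieces of the edge.* Take finitely many smooth functions $\chi_j$ with $\sum_j\chi_j^2\le1$. Each is supported in a small ball inside the open cube, centred on $\Gamma^+$. In this ball, $\Gamma$ is a smooth graph with $\kappa\ne0$ and with no two parallel normals. Put $\psi_j=\chi_j\mu$ and $u^j=\langle\psi_j\rangle$, and let $y^j$ be $u^j$ filtered with $\phi_k$.

Replacing each column of $A'$ by the columns $K^{-1/2}\chi_j(t/R)y'_{[t]}$, one for each $j$, does not increase $A'A'^\top$ in the matrix order. For $h$ in patch $t$,
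$$y_h^j=\chi_j(t/R)\,y_h'+O\big(|y_h'|L/R+R^{-1/2}\big).$$
We may therefore replace these columns by $K^{-1/2}y^j_{[t]}$, with Frobenius error $o(L^{d/2})$.

Eventually, every patch of $\mathbb Z^d$ that meets the support of $y^j$ occurs among these columns. Their outer products then sum to the Toeplitz matrix $\mathcal T$ with symbol
$$g=K^{-1}\phi_k^2\sum_j|\hat u^j|^2,\qquad\hat u^j(\omega)=\sum_hu_h^je^{-\mathrm i\omega\cdot h}.$$
We use Szegő's inequality
$$\frac{\log\det(I+\lambda\mathcal T)}{\dim\mathcal T}\ge(2\pi)^{-d}\int_{[-\pi,\pi]^d}\log(1+\lambda g).$$
It follows from Jensen's inequality for each vector $e_i$ of an orthonormal eigenbasis, since $\sum_i|\hat e_i|^2=\dim\mathcal T$.

*Step 3: the spectrum of one piece.* Define $s_j$ like $s$, with $\chi_j[\mu]$ in place of $[\mu]$. By stationary phase (see the appendix), the Fourier transform of $\psi_j$ satisfies
$$\sup_{\rho,\theta}\rho^{d+1}|\hat\psi_j(\rho\theta)|^2<\infty,\qquad\lim_{\rho\to\infty}\rho^{d+1}|\hat\psi_j(\rho\theta)|^2=(2\pi)^{d-1}s_j(\theta).\tag{5}$$
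Split $\psi_j$ into the part with spectrum in $[-\pi R,\pi R]^d$ and the rest, and split $u^j=u^j_{\rm lo}+u^j_{\rm hi}$ accordingly. By (5), the rest has squared $L^2$-norm $O(1/R)$, so $\sum_h|u^j_{{\rm hi},h}|^2=O(R^d)$. With $\operatorname{sinc}\omega=\prod_i\frac{\sin(\omega_i/2)}{\omega_i/2}$, Fourier inversion gives, for almost every $\omega\in[-\pi,\pi]^d$,
$$R^{-d}|\hat u^j_{\rm lo}(\omega)|^2=R^{d+1}|\hat\psi_j(R\omega)|^2\operatorname{sinc}^2\omega\ \longrightarrow\ \frac{(2\pi)^{d-1}s_j(\omega/|\omega|)}{|\omega|^{d+1}}\operatorname{sinc}^2\omega .$$

For vectors $x,x'$ and $\gamma>0$, we have $|x|^2/(1+\gamma)\le|x+x'|^2+|x'|^2/\gamma$, and hence
$$\log(1+|x+x'|^2)\ge\log\big(1+|x|^2/(1+\gamma)\big)-|x'|^2/\gamma .$$
Since $K\sim R^d$, Fatou's lemma and Parseval's identity show that $\liminf L^{-d}\log\det(I+\lambda A'A'^\top)$ is at least
$$(2\pi)^{-d}\int_{[-\pi,\pi]^d}\log\Big(1+\frac{\lambda\,\phi_k^2\operatorname{sinc}^2\omega}{1+\gamma}\cdot\frac{(2\pi)^{d-1}\sum_js_j(\omega/|\omega|)}{|\omega|^{d+1}}\Big)d\omega-\frac{C\lambda}\gamma,\tag{6}$$
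where $C$ depends only on $\mu$ and the $\chi_j$.

*Step 4: conclusion.* Let $F(\lambda)$ be the supremum of (6) over $k$, $\gamma$ and $(\chi_j)$. Letting $k\to\infty$ removes the factor $\phi_k^2$. Substitute $\omega=\lambda^{1/(d+1)}\xi$, and use Fatou's lemma, $\beta<1$ and
$$\int_0^\infty\log(1+x\rho^{-d-1})\rho^{d-1}d\rho=\frac{\pi x^\beta}{d\sin\pi\beta}.\tag{7}$$
This gives
$$\liminf_{\lambda\downarrow0}\lambda^{-\beta}F(\lambda)\ge2c_d(1+\gamma)^{-\beta}\int\Big(\sum_js_j\Big)^\beta d\theta .$$
We can arrange $\sum_j\chi_j^2=1$ on any compact subset of $\Gamma^+$. By the area formula, $\sum_js_j$ then approximates $s$ in $L^1$. Letting $\gamma\downarrow0$ proves (a).

If $\Omega(\mu)>0$, fix parameters for which (6) equals some $2c>0$. Let $x_i$ be the eigenvalues of $\lambda A'A'^\top$, and let $N$ of them exceed $c$. Since $\log(1+x)\le\min\{x,\sqrt x\}$,
$$(2c-o(1))L^d\le cL^d+\Big(N\sum_ix_i\Big)^{1/2}.$$
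As $\sum_i x_i=O(L^d)$, the ratio $N/L^d$ is eventually bounded below by a positive constant that does not depend on the sequence $(L,R)$. If (b) failed for every $\eta$, the counterexamples would form a sequence contradicting this. ∎

**Proof of the lower bound in Theorem 1(b).** Let $1/\delta$ be an integer and take $L=\lceil(M'b)^{1/2}\rceil$. Since $M=o(n)$, we have $L\to\infty$, $M'/L\to0$ and $L/b\to0$. Hence $JL^d\sim B$. Put $\lambda=\varepsilon^{d+1}/(\sigma^2+\delta)$. Lemmas 6 and 7(a), together with (2)–(4) and $l^{d+1}/n\ge\varepsilon^{d+1}$, give
$$L^{-d}\log\det\big(I+\hat\Sigma_L(Z)/\delta\big)\ge\log(1+\sigma^2/\delta)+F(\lambda)-o_P(1).$$
By Lemma 5,
$$T/a_n\ge\tfrac12\varepsilon^{-d}F(\lambda)-o_P(1)=\tfrac12(\sigma^2+\delta)^{-\beta}\lambda^{-\beta}F(\lambda)-o_P(1).$$
We have $-\log p_n^*\ge T-3\log n$ for each fixed pair $(\varepsilon,\delta)$ and all large $n$. Letting $\varepsilon\downarrow0$ and then $\delta\downarrow0$ gives the lower bound $\mathcal E$. ∎

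**Proof of sufficiency in Theorem 2.** Take $\delta=1$ and $L=\lfloor\eta n/l\rfloor$, with $\eta$ from Lemma 7(b). We have $B^{-1}\sum_h\tilde Y_h^2\to\sigma^2$ in probability (see the proof of Lemma 5). By (3) and (4), with probability tending to one,
$$\|A_L(Z)-(l^{d+1}/n)^{1/2}A_L(y)\|_F^2\le CL^d,$$
where $C$ does not depend on $\varepsilon$. For large $\varepsilon$, Mirsky's inequality then shows that at least $\eta L^d/2$ singular values of $A_L(Z)$ exceed $\eta\varepsilon^{(d+1)/2}/2$. By Lemma 5,
$$\frac{2T}B\ge\frac{\eta^{d+1}}2\log\Big(1+\frac{\eta^2\varepsilon^{d+1}}4\Big)-1-\log(1+\sigma^2)-o_P(1).$$
The constant on the right is positive for a large fixed $\varepsilon$. ∎

**Proof of Theorem 3.** Take $\varepsilon=\delta=L=1$. Then $M'=O(1)$, so $J\ge cB$ for some $c>0$. Moreover, $l^{-d}\hat\Sigma_1(Z)$ tends in probability to the variance of $\mu$ over the cube, which is positive. The first term of $T$ is thus at least of order $B\log n$, and the subtracted terms are $O_P(B)$ by Lemma 5. ∎

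## 4. A bound for all tests

We now prove Theorem 1(a), which also completes the proofs of Theorems 1(b) and 2. We construct a stationary field that imitates the change.

**Lemma 8.** *Let $P=\mathcal N(m,\Sigma)$ and $Q=\mathcal N(0,\Sigma')$ with $\Sigma'\succeq\Sigma\succ0$, and let $\mathcal K=\mathrm E_P\log(dP/dQ)$. If $p$ is valid under $Q$, then for all $x>0$,*
$$P(-\log p>\mathcal K+2x)\le2\mathcal K/x^2+e^{-x}.$$

*Proof.* After a linear transformation, $\Sigma=I$ and $\Sigma'=\operatorname{diag}(1+g_i)$ with $g_i\ge0$. Put $\varphi(g)=\log(1+g)-g/(1+g)$, which is at least $\frac12(g/(1+g))^2$. Then
$$\mathcal K=\frac12\sum_i\Big[\varphi(g_i)+\frac{m_i^2}{1+g_i}\Big],\qquad\operatorname{Var}_P\log\frac{dP}{dQ}=\sum_i\frac{g_i^2/2+m_i^2}{(1+g_i)^2}\le2\mathcal K .$$
Chebyshev's inequality bounds the probability of $\log(dP/dQ)>\mathcal K+x$ by $2\mathcal K/x^2$. The rest of the event has $P$-probability at most $e^{\mathcal K+x}Q(p\le e^{-\mathcal K-2x})\le e^{-x}$. ∎

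Let $D=\lfloor r(\log n)^4\rfloor$, and embed the grid in a discrete torus of odd side $n'\in\{n+D,n+D+1\}$. Let $m_i=\mu(i/n)$ on the grid and $m_i=0$ elsewhere. Write $\hat m(\omega)$ for the unitary discrete Fourier transform at the frequencies $\omega\in(2\pi/n')\mathbb Z^d\cap(-\pi,\pi)^d$. Let $\Lambda_n$ be the measure that puts mass $|\hat m(\omega)|^2/a_n$ at each point $r\omega$. In polar coordinates, let
$$\Lambda=(2\pi)^{-1}\rho^{-2}\,d\rho\,S(d\theta).$$
The next two lemmas are proved in the appendix.

**Lemma 9.** *We have $\int\psi\,d\Lambda_n\to\int\psi\,d\Lambda$ for every bounded continuous $\psi$ that vanishes near $0$. Moreover, $\int_{|\xi|\le1}|\xi|^2d\Lambda_n=O(1)$ and $\Lambda_n(\mathbb R^d)=O(r^d)$.*

**Lemma 10.** *Let $G$ be positive, even, continuous and homogeneous of degree $-(d+1)$ on $\mathbb R^d\setminus\{0\}$. There are even trigonometric polynomials $g_n$ of degree $O(r\log^3n)$ such that $g_n(\xi/r)\to G(\xi)$ locally uniformly for $\xi\ne0$. For some $c,C>0$, all large $n$ and all $\xi\in[-\pi r,\pi r]^d$, they satisfy*
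$$c\min\{G(\xi),n\}\le g_n(\xi/r)\le n,\qquad g_n(\xi/r)\le CG(\xi)\ \text{ if }|\xi|\ge2/\log n,$$
*where $G(0)=\infty$.*

**Proof of Theorem 1(a).** On the torus, let $P$ be Gaussian with mean $m$ and circulant covariance with eigenvalues $f(\omega)$. Let $Q$ be centred Gaussian with eigenvalues $f(\omega)(1+g_n(\omega))$. For large $n$, both spectra have degree at most $D$ in each coordinate, so no covariance between grid points wraps around the torus. On the grid, $P$ is therefore the law of the data, and $Q$ belongs to $\mathbb H_0(M)$. Their divergence satisfies
$$\frac{2\mathcal K}{a_n}=\frac1{a_n}\sum_\omega\varphi(g_n(\omega))+\int\frac{\Lambda_n(d\xi)}{f(\xi/r)\,(1+g_n(\xi/r))}.$$

The first term is a Riemann sum in $\xi=r\omega$, with mesh $2\pi r/n'$. The points with $|\xi|<2/\log n$ contribute $O((\log n)^{1-d})=o(1)$. The other summands are dominated by the integrable, radially decreasing function $\log(1+C|\xi|^{-d-1})$. The first term thus tends to $(2\pi)^{-d}\int\varphi(G)\,d\xi$.

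The second integrand is at most $C\min\{1,|\xi|^{d+1}\}+C/n$. Since $d+1>2$ and $r^d/n\to0$, Lemma 9 shows that the second term tends to $\sigma^{-2}\int(1+G)^{-1}d\Lambda$.

Put $\tilde S=(2\pi)^{d-1}\sigma^{-2}S$, and define $\tilde s$ from $s$ in the same way. We integrate over the radius, using (7) and $\int_0^\infty\rho^{d-1}(1+\rho^{d+1})^{-1}d\rho=\pi/((d+1)\sin\pi\beta)$. This gives
$$\lim\frac{\mathcal K}{a_n}=\frac{\pi(2\pi)^{-d}}{2(d+1)\sin\pi\beta}\Big[\frac1d\int G(\theta)^\beta d\theta+\int G(\theta)^{\beta-1}\tilde S(d\theta)\Big].\tag{8}$$

It remains to choose $G$ on the sphere. For $0<\eta<1$, take $G=1/\eta$ on a symmetric null set that carries the singular part of $S$, and $G=\min\{\max\{\tilde s,\eta\},1/\eta\}$ elsewhere. The bracket in (8) is then at most
$$\frac{d+1}d\int\tilde s^\beta d\theta+O(\eta^\beta+\eta^{1-\beta}).$$
This function can be approximated in $L^1(d\theta+S)$ by continuous even functions with values in $[\eta,1/\eta]$, and the bracket converges along the approximation. As $(d-1)\beta-d=-2\beta$, the infimum of (8) over admissible $G$ is at most $\mathcal E$. Lemma 8 with $x=a_n^{2/3}$ finishes the proof. ∎

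## 5. Particular regions and methods

**Remark 11 (convex regions).** Let $\mu=\mu'+H\mathbb 1_{\mathcal C}$, where $\mathcal C$ is a centrally symmetric convex body with smooth boundary inside the open cube. The area formula gives
$$\Omega(\mu)=(2H^2)^\beta\int_{\partial\mathcal C}|\kappa|^{1/(d+1)}d\mathcal H .$$
The integral is the affine surface area of $\mathcal C$. It is invariant under volume-preserving affine maps, and ellipsoids maximize it for given volume (Schneider, 2014, Section 10.5). The trend $\mu'$ contributes nothing. In the plane, under the conditions of Theorem 1(b), every ellipse of area $\pi\rho^2$ yields
$$-\log p_n^*=\Big(\frac{(4\pi\rho)^{2/3}}{4\sqrt3}\Big|\frac H\sigma\Big|^{4/3}+o_P(1)\Big)n^{4/3}.$$

The abrupt changes simulated by Görz and Fried are built from axis-parallel rectangles. For unrestricted covariances, such regions give less evidence than a disc by a power of $n$.

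**Proposition 12.** *Let $d=2$ and $M=\infty$, and let Assumption 2 hold. If $\mu'$ is constant and the $\mathcal C_j$ are axis-parallel rectangles, then all valid p-values satisfy $-\log p_n=O_P(n\log n)$.*

*Proof.* On the torus of Section 4, let $Q$ be centred with eigenvalues $f+|\hat m|^2$. Its periodic extension is a stationary Gaussian field on $\mathbb Z^2$, and $2\mathcal K=\sum_\omega\log(1+|\hat m|^2/f)$. Summing geometric series gives
$$|\hat m(2\pi k/n')|\le\frac{Cn}{(1+|k_1|)(1+|k_2|)}.$$
Since $\sum_{k\ge1}\log(1+x^2/k^2)\le\pi x$ for $x\ge0$, we obtain $\mathcal K=O(n\log n)$. Now apply Lemma 8. ∎

**Remark 13 (the cut-off method).** Suppose that a valid p-value uses only the averages over $N$ fixed disjoint boxes of equal size. Under Assumptions 1 and 2, these have bounded means, and the eigenvalues of their covariance lie between $n^{-d}\min f$ and $\max f$. Suitably scaled white noise gives them the covariance $(\max f)I$. Lemma 8 then yields $-\log p_n=O_P(N\log n)$.

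The cut-off method of Görz and Fried keeps $N\le(n/M)^d$ such averages. In the range of Theorem 1(b), any valid test based on them therefore has evidence $o_P(a_n)$.

## 6. Summary

For fixed piecewise smooth means and the Gaussian noise of Assumption 2, we found the optimal p-value, with its constant at the scale $n^{d^2/(d+1)}$. This holds when the hypothesis allows a dependence range between $n^{1/(d+1)}(\log n)^4$ and $o(n)$. The constant is an affine surface area of the jump set, and one block-mean test attains it for all shapes. For unrestricted covariances, we characterized when this order is attainable, but did not determine the constant.

The validity proof uses Gaussianity. The optimality concerns fixed alternatives and very small levels, and we make no claim about power in small images.

## References

Ambrosio, L., Fusco, N., Pallara, D., 2000. *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford University Press.

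Arias-Castro, E., Candès, E.J., Durand, A., 2011. Detection of an anomalous cluster in a network. *Ann. Statist.* 39.

Bahadur, R.R., 1971. *Some Limit Theorems in Statistics.* SIAM.

Berkes, I., Horváth, L., Kokoszka, P., Shao, Q.-M., 2006. On discriminating between long-range dependence and changes in mean. *Ann. Statist.* 34.

Blanchet, G., Moisan, L., Rougé, B., 2008. Measuring the global phase coherence of an image. *Proc. IEEE ICIP.*

Bonnerjee, S., Karmakar, S., Michailidis, G., 2026. Fast localization of anomalous patches in spatial data under dependence. arXiv:2603.27546.

Crainiceanu, C.M., Vogelsang, T.J., 2007. Nonmonotonic power for tests of a mean shift in a time series. *J. Stat. Comput. Simul.* 77.

Galerne, B., 2011. Computation of the perimeter of measurable sets via their covariogram. *Image Anal. Stereol.* 30.

Görz, S., Fried, R., 2025. Detecting changes in the mean of spatial random fields on a regular grid. arXiv:2512.11599.

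Hörmander, L., 1990. *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

Kirch, C., Klein, P., Meyer, M., 2023. Scan statistics for the detection of anomalies in M-dependent random fields with applications to image data. arXiv:2311.09961.

Leclaire, A., Moisan, L., 2015. No-reference image quality assessment and blind deblurring with sharpness metrics exploiting Fourier phase information. *J. Math. Imaging Vision* 52.

Lutwak, E., 1991. Extended affine surface area. *Adv. Math.* 85.

Mirsky, L., 1960. Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.* 11.

Peña, D., Rodríguez, J., 2002. A powerful portmanteau test of lack of fit for time series. *J. Amer. Statist. Assoc.* 97.

Sato, K., 1999. *Lévy Processes and Infinitely Divisible Distributions.* Cambridge University Press.

Schmidt, S.K., 2024. Detecting changes in the trend function of heteroscedastic time series. *Bernoulli* 30.

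Schneider, R., 2014. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press.

Wang, B., Zheng, C., 2025. Optimal spatial anomaly detection. arXiv:2510.22330.

Wasserman, L., Ramdas, A., Balakrishnan, S., 2020. Universal inference. *Proc. Natl. Acad. Sci.* 117.

## Appendix A. Detailed proofs

**Proof of Lemma 5.** For $l\ge M_0$, the Gaussian field $\tilde Y$ is 1-dependent. Its variance is $\sigma^2+O(1/l)$ and its other covariances are $O(1/l)$. In particular, $B^{-1}\sum_h\tilde Y_h^2\to\sigma^2$ in probability.

With probability tending to one, $\max|Z_h|=O(n^{d/2})$, so every logarithm in $V$ is $O(\log n)$. There are $O(Bb^{-d/4})$ tiles, so the last two terms of $V$ sum to $o_P(B)$. By Assumption 1(a), the tiles whose closed region in $[0,1]^d$ meets $\Gamma$ contain $O(Bb^{-3/4})$ blocks. They also contribute $o_P(B)$.

On every other tile, $z$ oscillates by $O(l^{d/2}b^{-3/4})=o(1)$, because $l^d=O(b)$. Hence these tiles satisfy $\sum_\tau w_\tau v_\tau\le B(\sigma^2+o_P(1))$. Concavity of the logarithm finishes the proof. ∎

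**Proof of Lemma 6.** Put $A=A_L(z)$ and $N=A_L(\tilde Y)$, and let
$$\Delta=(\sigma^2+\delta)I+AA^\top,\qquad\hat\Delta=\delta I+(A+N)(A+N)^\top .$$
By the Gaussian fourth-moment formula, each entry of $NN^\top$ estimates the corresponding covariance of $\tilde Y$ with mean squared error $O(1/K)$. Therefore
$$\mathrm E\|NN^\top-\sigma^2I\|_F^2=O(L^{2d}/K+L^d/l^2)=o(L^d).$$

The columns of $A$ sum to zero, so the centring of $N$ may be dropped in $AN^\top$. The covariance matrix of $\tilde Y$ has bounded norm, and $\|\Delta^{-1/2}A\|_F^2\le L^d$. Hence
$$\mathrm E\|\Delta^{-1/2}AN^\top\|_F^2=O(L^{2d}/K)=o(L^d).$$
The eigenvalues $e_i$ of $\Delta^{-1/2}\hat\Delta\Delta^{-1/2}$ thus satisfy $\sum_i(e_i-1)^2=o_P(L^d)$.

Furthermore, $\hat\Delta\succeq\delta I$ and $AA^\top\preceq2\hat\Delta+2NN^\top$. This gives $\sum_i1/e_i=\operatorname{tr}(\hat\Delta^{-1}\Delta)=O_P(L^d)$. Since $|\log x|\le|x-1|/\sqrt x$, the Cauchy–Schwarz inequality yields $\sum_i|\log e_i|=o_P(L^d)$. ∎

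**Verification of (5).** Up to a smooth compactly supported function, $\psi_j$ equals $\pm[\mu]\chi_j\mathbb 1_E$. Here $E$ is one side of the graph, and $[\mu]$ is constant on the graph. Write $I(\chi)=\int_E\chi e^{-\mathrm i\rho\theta\cdot x}dx$. The divergence theorem gives
$$I(\chi)=\frac{\mathrm i}\rho\Big[\int_\Gamma\chi\,(\theta\cdot\nu)\,e^{-\mathrm i\rho\theta\cdot x}d\mathcal H-I(\theta\cdot\nabla\chi)\Big].$$
We apply stationary phase for surfaces with non-zero curvature (Hörmander, 1990, Section 7.7). The surface integral is $O(\rho^{-(d-1)/2})$, uniformly in $\theta$. Its modulus is
$$(2\pi/\rho)^{(d-1)/2}\big(|\chi(x)|\,|\kappa(x)|^{-1/2}+o(1)\big),$$
where $x$ is the point with $\nu(x)=\pm\theta$. The leading term is absent if there is no such point. Iterating the identity shows that $\rho^{-1}I(\theta\cdot\nabla\chi)=O(\rho^{-(d+3)/2})$, and (5) follows. ∎

**Proof of Lemma 9.** We first show that, for $h\in\mathbb R^d$,
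$$\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\|\mu(\cdot+\varepsilon h)-\mu\|_2^2=\int_\Gamma[\mu]^2|h\cdot\nu|\,d\mathcal H=\frac12\int|h\cdot\theta|\,S(d\theta).\tag{9}$$
For indicator functions, this is the classical covariogram formula; see Galerne (2011).

Near a regular point, use normal coordinates $x=x_0+t\nu(x_0)$ with $x_0\in\Gamma$. The points $x$ and $x+\varepsilon h$ lie on different sides of $\Gamma$ for a set of $t$ of length $\varepsilon|h\cdot\nu|+O(\varepsilon^2)$. The squared increment is $[\mu]^2+O(\varepsilon)$ on this set and $O(\varepsilon^2)$ otherwise. A partition of unity gives (9) away from the compact $\mathcal H$-null set $\Gamma_0$ of non-regular points.

Since $\mathcal H(\Gamma)<\infty$, the bounded function $\mu$ has bounded variation. Its variation measure $|D\mu|$ is dominated by a multiple of Lebesgue measure plus $\mathcal H|_\Gamma$ (Ambrosio et al., 2000, Chapter 3). For small $\varepsilon$, the $\eta$-neighbourhood of $\Gamma_0$ contributes to the left side of (9) at most a constant times the $|D\mu|$-measure of the $2\eta$-neighbourhood. This tends to zero with $\eta$, which proves (9).

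Now let $t$ be an integer vector nearest to $rh$. Parseval's identity gives, for large $n$,
$$\sum_\omega|1-e^{\mathrm i\omega\cdot t}|^2|\hat m(\omega)|^2=n^d\|\mu_n(\cdot+t/n)-\mu_n\|_2^2 .$$
The same identity for the coordinate vectors, together with (1), shows that $\sum_\omega|\omega|^2|\hat m(\omega)|^2=O(n^{d-1})$. Using (1) again, we may replace $t$ by $rh$ on both sides and $\mu_n$ by $\mu$. This changes the square root of each side by $O(n^{(d-1)/2})=o(a_n^{1/2})$. By (9) with $\varepsilon=r/n$,
$$\int(1-\cos\xi\cdot h)\,d\Lambda_n\ \longrightarrow\ \frac14\int|h\cdot\theta|\,S(d\theta)=\int(1-\cos\xi\cdot h)\,d\Lambda .$$

Thus the symmetric infinitely divisible laws with Lévy measures $\Lambda_n|_{\xi\ne0}$ converge weakly to the one with Lévy measure $\Lambda$. Such convergence implies convergence of the Lévy measures on bounded continuous functions that vanish near $0$ (Sato, 1999, Theorem 8.7). This is the first claim. The second follows by taking coordinate vectors for $h$ and using $1-\cos x\ge x^2/3$ for $|x|\le1$. The third holds because $\sum_im_i^2=O(n^d)$. ∎

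**Proof of Lemma 10.** On $[-\pi,\pi]^d$, let $\tilde g(\omega)=n$ if $|r\omega|\le1/\log n$, and $\tilde g(\omega)=G(r\omega)$ otherwise. Extend $\tilde g$ periodically. With $w=\lceil r\log^2n\rceil$ and $q=\lceil2\log n\rceil$, put
$$k(x)=\Big(\frac{\sin(wx/2)}{w\sin(x/2)}\Big)^{2q}.$$
This is a non-negative trigonometric polynomial of degree less than $qw$. Its Fourier coefficients sum to $k(0)=1$ and are bounded by its mean, so the mean is at least $1/(2qw)$. Moreover, $k(x)\le n^{-4}$ for $e\pi/w\le|x|\le\pi$.

Let $g_n$ be the convolution of $\tilde g$ with the probability density proportional to $\prod_jk(\omega_j)$. In the variable $\xi=r\omega$, all but $o(n^{-3})$ of the mass of this kernel lies within distance $O(\log^{-2}n)$ of the origin. For large $n$ we have $\tilde g\le n$, and $G\ge c/n$ on $[-\pi r,\pi r]^d$. The remaining mass therefore contributes $o(G)$, uniformly.

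If $|\xi|\ge1/(2\log n)$, the periodic extension of $G$ changes by at most a bounded factor over distances $O(\log^{-2}n)$ from $\xi$. If $|\xi|<1/(2\log n)$, then $\tilde g=n$ within this distance. These facts give the stated bounds. Locally uniform convergence follows from the continuity of $G$. ∎
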